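# Sharp Bounds for Lipschitz Vector Fields on Negatively Curved and Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods on Hadamard manifolds are often analyzed for vector fields that are pseudomonotone and $L$-Lipschitz on the whole manifold. We ask which values such a field can take. Suppose that the dimension is at least two and the sectional curvature is at most $-\kappa^2<0$. Then every $L$-Lipschitz field has norm at most $(\sqrt3+\ln(2+\sqrt3))L/\kappa$, and every monotone one has norm at most $L/\kappa$. Along each geodesic ray, the lower limit of the norm of an $L$-Lipschitz field is at most $(\sqrt2+\ln(1+\sqrt2))L/\kappa$. These three constants are optimal on hyperbolic space, the last one even for pseudomonotone fields with a zero. The best pointwise constant for pseudomonotone fields is located between $2.29$ and $2.84$, but is not determined. On a symmetric Hadamard manifold of any rank, a vector $v$ is a value of a monotone $L$-Lipschitz field if and only if $\|R(\cdot,v)v\|\le L^2$, where $R$ is the curvature tensor. If there is no Euclidean factor, the largest possible norm is $L/\pi$ times the diameter of the simply connected compact dual. We apply the results to convex minimization.

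**Keywords:** Hadamard manifold; symmetric space; Lipschitz vector field; pseudomonotone vector field; comparison theorem

## 1. Introduction

Let $A$ be an operator on a real Hilbert space and let $C$ be a non-empty closed convex set. The variational inequality problem (VIP) asks for $x\in C$ with $\langle A(x),y-x\rangle\ge0$ for all $y\in C$. Standard methods for it include the extragradient method [1] and the subgradient extragradient method [2]. The iterates of the latter may leave $C$, so $A$ is assumed to be Lipschitz on the whole space. This assumption says nothing about the size of $A$ at a given point, since a constant can be added to $A$.

In 2003, Németh [3] formulated the problem for a vector field $A$ and a closed geodesic convex subset $C$ of a Hadamard manifold $M$:

$$\text{find }x\in C\text{ such that }\langle A(x),\exp_x^{-1}y\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

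Extragradient methods on such manifolds were developed by Ferreira et al. [4] and by Tang and Huang [5]. In 2023, Ma and Wang [6] proposed a viscosity subgradient extragradient algorithm, with symmetric Hadamard manifolds as their motivation. Their condition (C3) requires $A$ to be pseudomonotone and $L$-Lipschitz on all of $M$. Their test field is $A(x)=x\ln x$ on the half-line with metric $dx^2/x^2$. In the coordinate $\ln x$ it is the identity field of $\mathbb R$, so it is Lipschitz and unbounded. On a curved manifold there may be no constant fields to add, and this raises a question: *which values can a field satisfying (C3) take?*

The closest results known to us concern gradients of convex functions. Hamilton and Moitra [7], Martínez-Rubio [8], and Criscitiello and Boumal [9] showed that negative curvature forces the condition number of a strongly convex function on a ball to grow linearly with the radius. Criscitiello and Boumal [10] showed that, on hyperbolic space of curvature $-1$, a convex function with $L$-Lipschitz gradient has optimality gap $O(Lr)$ at distance $r$ from a minimizer. They also studied which data can be interpolated by convex functions. For monotone fields, Hu et al. [11] assume a global Lipschitz constant and estimate $\|A\|$ by $L$ times the distance to a solution.

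We show that, if $\dim M\ge2$ and the curvature is at most $-\kappa^2<0$, the Lipschitz condition alone bounds the field. We find the optimal constants for arbitrary fields, for monotone fields, and for pseudomonotone fields along rays (Theorem 1). No potential, solution or lower curvature bound is needed. On symmetric Hadamard manifolds, including those containing flat planes, we determine the exact set of values of monotone $L$-Lipschitz fields (Theorem 2). We also identify the optimal monotone constant when the isometry group is cocompact and there is no Euclidean factor (Theorem 3). The convergence theorem of [6] is not used.

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension at least two, and $L>0$. We write $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $\angle_x(y,z)$ for the angle between $\exp_x^{-1}y$ and $\exp_x^{-1}z$. The sectional curvature of an orthonormal pair $v,w$ is $K=\langle R(w,v)v,w\rangle$. The Jacobi operator $-R(\cdot,v)v$ is positive semidefinite, and we put

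$$|v|_R=\|R(\cdot,v)v\|^{1/2}.$$

Norms of linear maps are operator norms. In constant curvature $-\kappa^2$ we have $|v|_R=\kappa\|v\|$.

A *smooth convex body* is a compact geodesic convex set $D$ with non-empty interior and smooth boundary $\Sigma$. We denote the outer unit normal by $\nu$, the shape operator by $SX=\nabla_X\nu$, and the intrinsic distance of $\Sigma$ by $d_\Sigma$.

A Busemann function has the form $b=\lim_{t\to\infty}(d(\cdot,\gamma(t))-t)+\text{const}$, where $\gamma$ is a unit speed geodesic ray. It is convex, of class $C^2$ and unbounded below. Its gradient has norm one and its gradient lines are geodesics. Every unit vector at $x$ equals $\nabla b(x)$ for some $b$. See [12,13].

**Definition 1.** A vector field $A$ on a geodesic convex set is called

(i) *monotone* if $\langle A(x),\exp_x^{-1}y\rangle+\langle A(y),\exp_y^{-1}x\rangle\le0$;

(ii) *pseudomonotone* if $\langle A(x),\exp_x^{-1}y\rangle\ge0$ implies $\langle A(y),\exp_y^{-1}x\rangle\le0$;

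(iii) *$\mu$-strongly pseudomonotone*, where $\mu>0$, if the same premise implies $\langle A(y),\exp_y^{-1}x\rangle\le-\mu d^2(x,y)$;

(iv) *$L$-Lipschitz* if $\|P_{y,x}A(x)-A(y)\|\le Ld(x,y)$.

Each condition is required for all $x,y$ in the set.

All four properties pass to the tangential component of $A$ on a complete totally geodesic submanifold, because parallel transport along the submanifold preserves its tangent and normal spaces.

**Lemma 1** ([14,15]). *Suppose that $K\le-1$, and let $r=d(o,\cdot)$ for some $o\in M$.*

*(i) Away from $o$, $\operatorname{Hess}r(X,X)\ge\coth r\,(\|X\|^2-\langle X,\nabla r\rangle^2)$. A curve from $x$ to $y$ on which $r\ge r_0>0$ has length at least $\sinh r_0\cdot\angle_o(x,y)$.*

*(ii) The angles of a geodesic triangle are at most the corresponding angles of the triangle with the same side lengths in the plane of curvature $-1$.*

*(iii) The closed $s$-neighborhood of a smooth convex body is a smooth convex body with $S\ge\tanh s$.*

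**Lemma 2** (Morse's index formula [16]). *Let $V$ be a smooth field without zeros on a compact manifold $D$ with boundary. Suppose that its tangential component has finitely many zeros in the part of $\partial D$ where $V$ points inward. Then the indices of these zeros sum to the Euler characteristic $\chi(D)$.*

**Lemma 3** ([3]). *If $C$ is non-empty, compact and geodesic convex and $A$ is continuous, then VIP (1) has a solution.*

**Lemma 4** ([12,17,18]). *Let $M$ be a symmetric Hadamard manifold.*

*(i) The tensor $R$ is parallel, and the symmetric bilinear form $Q(u\wedge v,w\wedge z)=-\langle R(u,v)z,w\rangle$ on $\bigwedge^2T_xM$ is positive semidefinite.*

*(ii) Suppose that $M$ is not flat. Each $v\in T_xM$ is tangent to a maximal flat, and $|v|_R=\max_\alpha|\langle\alpha,v\rangle|$. Here $\alpha$ runs over the restricted roots, viewed as vectors tangent to that flat. Each root $\alpha$ is tangent at $x$ to a complete totally geodesic plane of constant curvature $-\|\alpha\|^2$.*

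*(iii) For a Busemann function $b$, the function $|\nabla b|_R$ is constant and $\operatorname{Hess}b=(-R(\cdot,\nabla b)\nabla b)^{1/2}$.*

*(iv) If $M$ has no Euclidean factor, it has a simply connected compact dual $M^*$, with curvature tensor $-R$. Along each geodesic of $M^*$, the cut point is the first conjugate point.*

We also need a standard smoothing argument.

**Lemma 5.** *A field $A$ on an open geodesic convex set $O$ is $L$-Lipschitz if and only if it is locally Lipschitz in charts and $\|\nabla A\|\le L$ almost everywhere. In that case, for every compact $D\subset O$ and $\eta>0$, there is a smooth field $B$ near $D$ with $\|B-A\|\le\eta$ and $\|\nabla B\|\le L+\eta$ on $D$.*

**Proof.** Necessity follows from the smooth dependence of $P_{y,x}$ on its endpoints and Rademacher's theorem.

Assume the almost everywhere bound. Mollify the components of $A$ in finitely many charts covering $D$ to obtain fields $B_i$. The metric and the Christoffel symbols are continuous, so $B_i\to A$ and $\|\nabla B_i\|\le L+o(1)$ uniformly on compact subsets. For a subordinate partition of unity $\{\chi_i\}$, the field $B=\sum\chi_iB_i$ satisfies

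$$\nabla B=\sum\chi_i\nabla B_i+\sum d\chi_i\otimes(B_i-A).$$

This gives the approximation. Integrating along a geodesic segment and letting $\eta\to0$ proves sufficiency. □

## 3. Main Results

We consider three hypotheses, each used separately:

**(H1)** $K\le-\kappa^2$ for some $\kappa>0$.

**(H2)** $M$ is symmetric.

**(H3)** The isometry group of $M$ acts cocompactly, and $M$ has no Euclidean de Rham factor.

Let $\delta(M)\in[0,\infty]$ be the supremum of $\|A(x)\|$ over all $x\in M$ and all monotone $1$-Lipschitz fields $A$ on $M$. Define

$$c_1=\min_{s>0}\,(s+\coth s)=\sqrt2+\ln(1+\sqrt2)=2.295\ldots,$$

$$c_2=\min_{r>0}\,\Big(r+\coth\frac r2\Big)=\sqrt3+\ln(2+\sqrt3)=3.049\ldots.$$

The minima are attained at $\sinh s=1$ and $\cosh r=2$.

Where a Lipschitz field is large, its direction is nearly parallel. On a surface, the Gauss–Bonnet theorem limits how nearly parallel it can be. In higher dimensions there may be no totally geodesic surfaces, and we use the following lemma instead. It is modeled on Bonnet's classical diameter estimate for convex hypersurfaces.

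**Lemma 6.** *Let $D$ be a smooth convex body with $S\ge k>0$. Let $A$ be $L$-Lipschitz on an open geodesic convex set containing $D$, and suppose that $\|A\|\ge m>0$ on $\Sigma$. Put $\varepsilon=L/m$, and let $\psi:\Sigma\to[0,\pi]$ be the angle between $A$ and $\nu$.*

*(i) If $A$ has no zero in $D$, there is $q\in\Sigma$ such that*

$$(k-\varepsilon)\,d_\Sigma(x,q)\le\psi(x)\qquad\text{for all }x\in\Sigma.\tag{2}$$

*(ii) If $\psi<\pi$ everywhere on $\Sigma$, then $\varepsilon\ge k$.*

**Proof.** There is nothing to prove if $\varepsilon\ge k$, so assume $\varepsilon<k$. By Lemma 5 we may take $A$ smooth, at the price of an arbitrarily small increase in $\varepsilon$. Indeed, the hypotheses of (i) and (ii) survive uniform approximation, and (2) passes to the limit along a subsequence of the points $q$.

The unit field $N=A/\|A\|$ satisfies $\|\nabla N\|\le\varepsilon$ on $\Sigma$. At a point with $0<\psi<\pi$, write $N=\cos\psi\,\nu+\sin\psi\,e$, where $e$ is a unit vector tangent to $\Sigma$. Put $X=S^{-1}e$, so that $k\|X\|\le1$. We have $\nabla_XN\perp N$, and the component of $\nu$ orthogonal to $N$ has length $\sin\psi$. Hence

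$$X(\cos\psi)=\langle\nabla_XN,\nu\rangle+\langle N,SX\rangle\ge(1-\varepsilon\|X\|)\sin\psi\ge(k-\varepsilon)\|X\|\sin\psi.$$

Therefore

$$\|\operatorname{grad}_\Sigma\psi\|\ge k-\varepsilon\qquad\text{wherever }0<\psi<\pi.\tag{3}$$

Moreover, neither $\{\psi=0\}$ nor $\{\psi=\pi\}$ has an interior point in $\Sigma$, since at such a point $\nabla_XN=\pm SX$ for all tangent $X$. The maximum of $\psi$ is thus positive, and by (3) it equals $\pi$. This proves (ii).

For (i), apply Lemma 2 to $V=-N$. Its tangential component is $\langle N,\nu\rangle\nu-N$. The zeros of this component at which $V$ points inward form the compact set $\{\psi=0\}$. At each of them, the derivative is $X\mapsto SX-\nabla_XN$, and

$$\langle SX-\nabla_XN,X\rangle\ge(k-\varepsilon)\|X\|^2.$$

These zeros are therefore nondegenerate, finite in number and of index $+1$. Since $\chi(D)=1$, there is exactly one. Call it $q$.

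Now let $\psi(x)<\pi$ and $0<a<k-\varepsilon$. Choose $z\in\Sigma$ minimizing $\psi+a\,d_\Sigma(\cdot,x)$. Then $\psi(z)\le\psi(x)<\pi$. If $\psi(z)>0$, minimality gives $\|\operatorname{grad}_\Sigma\psi(z)\|\le a$, contrary to (3). Thus $z=q$ and $a\,d_\Sigma(q,x)\le\psi(x)$. Letting $a\uparrow k-\varepsilon$ proves (2) on the dense set $\{\psi<\pi\}$, and hence on $\Sigma$. □

**Theorem 1.** *Assume (H1), and let $A$ be $L$-Lipschitz on $M$.*

*(i) $\|A\|\le c_2L/\kappa$ on $M$.*

*(ii) If $A$ is pseudomonotone, then $\|A\|\le2.84\,L/\kappa$ on $M$.*

*(iii) Along every geodesic ray $\gamma$, $\liminf_{t\to\infty}\|A(\gamma(t))\|\le c_1L/\kappa$.*

*(iv) If $A$ is monotone, then $\|A\|\le L/\kappa$ on $M$. Thus $\delta(M)\le1/\kappa$.*

*On hyperbolic space of curvature $-\kappa^2$ and any dimension at least two, the constants in (i), (iii) and (iv) are optimal. The constant in (iii) remains optimal among pseudomonotone fields with a zero.*

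**Proof.** Rescaling the metric and the field, we may assume $\kappa=L=1$.

**Step 1.** We prove (i). Fix $o\in M$, put $G=\|A(o)\|$, and let $0<r<G$. On the closed ball of radius $r$ about $o$ we have $\|A\|\ge G-r$. Apply Lemma 6(i) to this ball with $k=\coth r$. By Lemma 1(i), there is a point $q$ of its boundary sphere $\Sigma$ such that

$$\Big(\cosh r-\frac{\sinh r}{G-r}\Big)\angle_o(x,q)\le\psi(x)\qquad\text{for all }x\in\Sigma.\tag{4}$$

(If the bracket is negative, this is trivial.) Taking $x$ antipodal to $q$ shows that the bracket is at most $1$. Thus

$$G\le r+\frac{\sinh r}{\cosh r-1}=r+\coth\frac r2.$$

This also holds when $r\ge G$. Minimizing over $r$ gives $G\le c_2$.

**Step 2.** We prove (ii). The hyperbolic triangle with angles $\pi/2,\pi/5,\pi/5$ has legs $\tau$ and hypotenuse $r$ satisfying

$$\cosh r=\cosh^2\tau=\cot^2\frac\pi5=1+\frac2{\sqrt5},\qquad\frac{\sinh\tau}{\sinh r}=\sin\frac\pi5.$$

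Use this $r$ in Step 1, where we may assume $G>r$. By Lemma 3, VIP (1) on the closed ball of radius $\tau$ about $o$ has a solution $p$. Since $A(p)\ne0$, we have $d(o,p)=\tau$, and $A(p)$ is a positive multiple of $\exp_p^{-1}o$.

Let $x\in\Sigma$ satisfy $\angle_o(p,x)\ge\pi/5$, and consider the hyperbolic comparison triangle of $o,p,x$. Its angle at $o$ is at least $\pi/5$, so $d(p,x)\ge\tau$. Hence $\cosh\tau\cosh d(p,x)\ge\cosh r$, and its angle at $p$ is at most $\pi/2$. Its angle at $x$ is acute because $\tau<r$, and is at most $\pi/5$ by the law of sines. Lemma 1(ii) gives

$$\angle_p(o,x)\le\frac\pi2,\qquad\angle_x(o,p)\le\frac\pi5.$$

The first inequality says that $\langle A(p),\exp_p^{-1}x\rangle\ge0$. By pseudomonotonicity, $A(x)$ makes an angle of at most $\pi/2$ with $-\exp_x^{-1}p$. The second inequality then yields $\psi(x)\le7\pi/10$.

The directions of these points $x$ fill a cap of angular radius $4\pi/5$ in the unit sphere of $T_oM$. If the bracket in (4) exceeded $7/8$, this cap would lie in a cap of strictly smaller radius, which has smaller volume. Therefore

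$$G\le r+\frac{\sinh r}{\cosh r-7/8}=2.832\ldots<2.84.$$

**Step 3.** We prove (iii). Let $\sinh s=1$. Suppose that $\|A\|\ge G>s$ on a geodesic segment with endpoints $y,z$ and length $\ell$. For $\eta>0$, the set

$$E_\eta=\{x:\ d(x,y)+d(x,z)\le\ell+\eta\}$$

is a smooth convex body, because its defining function is convex, is smooth away from $y$ and $z$, and has minimum $\ell$. By compactness, $E_\eta$ lies within a distance $\eta'$ of the segment, where $\eta'\to0$ as $\eta\to0$.

Let $D$ be the closed $s$-neighborhood of $E_\eta$. For small $\eta$ we have $\|A\|\ge G-s-\eta'>0$ on $D$. Lemma 1(iii) gives $S\ge\tanh s$. The geodesic through $y$ and $z$ meets $\partial D$ in two points at least $\ell$ apart. Applying (2) at both points and letting $\eta\to0$, we obtain

$$\tanh s-\frac1{G-s}\le\frac{2\pi}{\ell}.\tag{5}$$

If $s<G<\liminf_{t\to\infty}\|A(\gamma(t))\|$, then $\ell$ can be taken arbitrarily large. So (5) gives $G\le s+\coth s=c_1$.

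**Step 4.** We prove (iv). By Step 1, $G=\sup_M\|A\|$ is finite, and we may assume $G>0$. Fix $0<s<T$ and $0<\eta<G$. Choose $o$ with $\|A(o)\|\ge G-\eta$, and put

$$r=d(o,\cdot),\qquad y=\exp_o\big(TA(o)/\|A(o)\|\big).$$

Let $\gamma:[0,s]\to M$ be a unit speed geodesic starting at $y$ orthogonally to $\nabla r$. Convexity gives $r\circ\gamma\ge T$, so $\angle_o(y,\gamma(t))\le s/T$ by Lemma 1(i). Monotonicity between $o$ and $\gamma(t)$ gives

$$\langle A,\nabla r\rangle(\gamma(t))\ge(G-\eta)\cos(s/T).$$

Since $\|A\|\le G$, it follows that along $\gamma$

$$\|A-G\nabla r\|\le\beta,\qquad\text{where }\beta=\big(2G^2-2G(G-\eta)\cos(s/T)\big)^{1/2}.\tag{6}$$

The function $u=\langle\nabla r,\gamma'\rangle$ satisfies $u(0)=0$ and $u'\ge1-u^2$, by Lemma 1(i). Hence $u(s)\ge\tanh s$. The Lipschitz condition and (6) now give

$$s\ge\langle A(\gamma(s)),\gamma'(s)\rangle-\langle A(y),\gamma'(0)\rangle\ge G\tanh s-2\beta.$$

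Let $\eta\to0$ and $T\to\infty$ to get $G\tanh s\le s$. Letting $s\to0$ yields $G\le1$.

Optimality in (i) and (iv) is the constant curvature case of the constructions in Theorem 2. Optimality in (iii) is proved in Example 1. □

Symmetric spaces of rank at least two do not satisfy (H1). For them, the quantity controlled by $L$ is $|A|_R$.

**Theorem 2.** *Assume (H2).*

*(i) Every $L$-Lipschitz field $A$ on $M$ satisfies $|A|_R\le c_2L$. If $A$ is pseudomonotone, then $|A|_R\le2.84\,L$.*

*(ii) For $v\in T_xM$, the following statements are equivalent:*

- *(a) $|v|_R\le L$;*
- *(b) $v=A(x)$ for a monotone $L$-Lipschitz field $A$ on $M$;*
- *(c) $v=\nabla g(x)$ for a convex function $g$ on $M$ that has an $L$-Lipschitz gradient and attains its minimum.*

*(iii) If $M$ is not flat, the bound $c_2L$ in (i) is attained.*

**Proof.** **Step 1.** We prove (i) and (b)⇒(a), which are trivial if $M$ is flat. Otherwise, put $v=A(x)$ and choose a root $\alpha$ with $|v|_R=|\langle\alpha,v\rangle|$. Let $A^\top$ be the tangential component of $A$ on the plane given by Lemma 4(ii). Theorem 1 applies on this plane with $\kappa=\|\alpha\|$, and gives

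$$|v|_R=|\langle\alpha,A^\top(x)\rangle|\le\|\alpha\|\,\|A^\top(x)\|\le cL.$$

Here $c=c_2$ in general, $c=2.84$ for pseudomonotone $A$, and $c=1$ for monotone $A$.

**Step 2.** The implication (c)⇒(b) is immediate. We prove (a)⇒(c), assuming $v\ne0$, since $g=0$ works for $v=0$. For $a>0$, define the one-sided Huber function

$$h_a(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le a,\\ at-a^2/2,&t\ge a.\end{cases}\tag{7}$$

Take $a=\|v\|/L$ and a Busemann function $b$ with $\nabla b(x)=v/\|v\|$ and $b(x)=a$. Then $g=L\,h_a\circ b$ is convex, attains its minimum on $\{b\le0\}$, and satisfies $\nabla g(x)=v$. Almost everywhere,

$$\operatorname{Hess}g=Lh_a''(b)\,db\otimes db+Lh_a'(b)\operatorname{Hess}b.$$

The first term acts on the line spanned by $\nabla b$ and has norm at most $L$. The second acts on the orthogonal complement. By Lemma 4(iii), its norm is at most $La|v|_R/\|v\|=|v|_R\le L$. So $\nabla g$ is $L$-Lipschitz by Lemma 5.

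**Step 3.** We prove (iii). Normalize $L=1$ and $\min K=-1$. Then $|w|_R\le\|w\|$ for all $w$, with equality for some unit vector $v\in T_oM$. Put $N(x)=P_{x,o}v$. This is a smooth unit field.

Let $x=\exp_o(ru)$, where $r>0$ and $\|u\|=1$. Identify the tangent spaces along this geodesic by parallel transport, so that $R$ is constant. The operator $\Lambda=(-R(\cdot,u)u)^{1/2}$ satisfies $0\le\Lambda\le I$ and $\Lambda u=0$. For $X\in T_xM$, let $J$ be the Jacobi field with $J(0)=0$ and $J(r)=X$, and put $Y=\int_0^rJ(t)\,dt$. Solving $J''=\Lambda^2J$ gives

$$\Lambda Y=\tanh(r\Lambda/2)X.$$

Since $N$ is parallel along all geodesics from $o$, we have $\nabla_t\nabla_JN=R(u,J)N$. Hence $\nabla_XN=R(u,Y)v$. For a unit vector $z$, the Cauchy–Schwarz inequality for the form $Q$ of Lemma 4(i) gives $|\langle R(u,Y)v,z\rangle|\le\|\Lambda Y\|\,|v|_R$. Therefore

$$\|\nabla_XN\|\le\tanh(r/2)\,\|X^\perp\|,\tag{8}$$

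where $X^\perp$ is the component of $X$ orthogonal to $u$.

Let $A=\rho(d(o,\cdot))N$, where $\rho(r)=\max\{c_2-r,0\}$. The definition of $c_2$ gives $\rho(r)\tanh(r/2)\le1$. Since $\nabla_XN\perp N$, inequality (8) yields, almost everywhere,

$$\|\nabla_XA\|^2=\rho'(r)^2\langle X,u\rangle^2+\rho(r)^2\|\nabla_XN\|^2\le\|X\|^2.$$

Thus $A$ is $1$-Lipschitz, and $|A(o)|_R=c_2$. □

**Corollary 1.** *If $M$ is symmetric and has no Euclidean factor, then*

$$\delta(M)=\frac{\operatorname{diam}M^*}{\pi}.$$

*Every $L$-Lipschitz field on $M$ has norm at most $c_2L\,\delta(M)$, and every pseudomonotone one has norm at most $2.84\,L\,\delta(M)$.*

**Proof.** In $M^*$, the first conjugate point in a unit direction $u$ occurs at distance $\pi/|u|_R$. By Lemma 4(iv) and homogeneity,

$$\operatorname{diam}M^*=\max_{\|u\|=1}\frac{\pi}{|u|_R}=\pi\max\{\|v\|:\ |v|_R\le1\}.$$

Now apply Theorem 2. □

Busemann functions determine the monotone constant without symmetry as well.

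**Theorem 3.** *Assume (H3). Then every Lipschitz field on $M$ is bounded, and*

$$\delta(M)=\frac1\sigma,\qquad\text{where }\ \sigma=\inf_b\,\sup_M\|\operatorname{Hess}b\|\in(0,\infty)$$

*and $b$ runs over the Busemann functions of $M$.*

**Proof.** **Step 1.** Suppose that $A$ is Lipschitz and $\|A(x_j)\|\to\infty$. Choose isometries $\varphi_j$ moving $x_j$ into a fixed compact set. The Lipschitz constants of the fields $(\varphi_j)_*A/\|A(x_j)\|$ tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a parallel unit field. By de Rham's theorem, $M$ then has a Euclidean factor, a contradiction.

Likewise, $\sigma=0$ would give a parallel unit field as a limit of Busemann gradients. Cocompactness bounds the curvature, so $\sigma<\infty$ by Hessian comparison. Since every $\nabla b$ is a monotone unit field, $\delta(M)\ge1/\sigma$.

**Step 2.** Let $A$ be monotone and $1$-Lipschitz, with $G=\sup\|A\|>0$. Locally uniform limits of isometric translates of $A$ are monotone, $1$-Lipschitz and bounded by $G$. By cocompactness, one such limit $A_1$ has norm $G$ at some point. Let $\gamma_1$ be the unit speed ray from that point in the direction of $A_1$. Monotonicity gives $\langle A_1,\gamma_1'\rangle\ge G$, so $A_1=G\gamma_1'$ along $\gamma_1$.

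Move the points $\gamma_1(j)$ into a compact set by isometries and pass to a limit again. We obtain a field $A_2$ with the same three properties and a complete unit speed geodesic $\gamma$ along which $A_2=G\gamma'$.

Put $r_t=d(\gamma(-t),\cdot)$ and $b=\lim_{t\to\infty}(r_t-t)$. For fixed $y\in M$, monotonicity gives

$$\langle A_2(y),\nabla r_t(y)\rangle\ge G\cos\angle_{\gamma(-t)}(\gamma(0),y)\longrightarrow G.$$

Since $\nabla r_t(y)\to\nabla b(y)$ and $\|A_2\|\le G$, it follows that $A_2=G\nabla b$. Hence $G\sigma\le1$. □

**Remark 1.**

1. Theorem 1(i) is local. Its proof uses the Lipschitz condition only on the open ball of radius $\ln(2+\sqrt3)/\kappa<1.32/\kappa$ about the point. So the bound holds on $C$ as soon as $A$ is $L$-Lipschitz on that neighborhood of $C$.

2. A strongly pseudomonotone field on $M$ is unbounded. Hence no such field is globally Lipschitz under (H1). By restriction to a hyperbolic plane, the same holds on every non-flat symmetric Hadamard manifold.

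3. Under (H1), the norm bound for globally Lipschitz fields that enters the step sizes of [11] can be chosen independently of the distance to a solution.

4. Theorem 2(ii) solves the one-point interpolation problem for convex functions with $L$-Lipschitz gradient on symmetric Hadamard manifolds. In Euclidean space, a single point imposes no condition.

## 4. Application to Constrained Convex Minimization Problem

Let $g:M\to\mathbb R$ be convex and differentiable. Minimizing $g$ over $C$ is VIP (1) with $A=\nabla g$ [3]. The next result makes the estimate of [10] sharp and extends it to variable curvature and to higher rank.

**Theorem 4.** *Suppose that $\delta(M)\le\delta$, where $0<\delta<\infty$. For instance, take $\delta=1/\kappa$ under (H1), or $\delta=\operatorname{diam}(M^*)/\pi$ if $M$ is symmetric without Euclidean factor. Let $g$ be convex with $L$-Lipschitz gradient on $M$, and let $p$ minimize $g$ over $C$. Then $g(x)-g(p)\le L\delta\,d(x,p)$ for all $x\in M$. If also $\nabla g(p)=0$, then*

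$$g(x)-g(p)\le L\,h_\delta(d(x,p)),\tag{9}$$

*with $h_\delta$ given by (7). In the symmetric case, with the stated $\delta$, equality in (9) can occur at every distance.*

**Proof.** The field $\nabla g$ is monotone, so $\|\nabla g\|\le L\delta$. This gives the first assertion. If $\nabla g(p)=0$, then $\|\nabla g(y)\|\le L\min\{d(y,p),\delta\}$, and integration from $p$ to $x$ gives (9).

For equality, take $C=M$ and the function from Step 2 of the proof of Theorem 2, with $|v|_R=L$ and $\|v\|=L\delta$. Choose $p$ with $b(p)=0$ and let $x=\exp_p(t\nabla b(p))$, $t\ge0$. □

When a pseudomonotone field has a zero, Lemma 6 also gives a sharp estimate on each sphere about it.

**Theorem 5.** *Assume (H1). Let $A$ be pseudomonotone and $L$-Lipschitz on the closed ball of radius $r>0$ about $p$, and let $A(p)=0$. Then*

$$\min_{d(x,p)=r}\|A(x)\|\le\frac L\kappa\tanh(\kappa r).\tag{10}$$

*If $A$ is $\mu$-strongly pseudomonotone on this ball, then $L/\mu\ge\kappa r\coth(\kappa r)$. Both bounds are attained in constant curvature $-\kappa^2$.*

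**Proof.** Let $0<s<r$. On the sphere of radius $s$ about $p$, pseudomonotonicity gives $\langle A,\nu\rangle\ge0$, and Lemma 1(i) gives $S\ge\kappa\coth(\kappa s)$. If $A$ has no zero on this sphere, Lemma 6(ii) applies. In either case, (10) holds with $s$ in place of $r$. Let $s\uparrow r$.

Strong pseudomonotonicity gives $\|A(x)\|\ge\mu d(x,p)$, which proves the second bound.

In constant curvature, write $d_p=d(p,\cdot)$. The covariant derivative of $\phi(d_p)\nabla d_p$ is symmetric, with eigenvalues $\phi'(d_p)$ and $\kappa\phi(d_p)\coth(\kappa d_p)$. The choices $\phi(t)=(L/\kappa)\tanh(\kappa t)$ and $\phi(t)=\mu t$ attain the two bounds. □

For gradients of strongly convex functions, lower bounds on $L/\mu$ of this kind are due to [7–9]. For balls centered at a zero, Theorem 5 gives the exact hyperbolic constant under an upper curvature bound alone, for fields that need not be gradients or monotone.

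## 5. Examples

The first example completes the proof of Theorem 1.

**Example 1.** Let $M$ be hyperbolic space of curvature $-1$, and fix a unit speed geodesic line $\gamma$. Let $s(x)$ be the distance from $x$ to this line, and let $\gamma(t(x))$ be the nearest point on it. The level sets of $t$ are totally geodesic hyperplanes, and $\|\nabla t\|=1/\cosh s$. The unit field $N=\cosh s\,\nabla t$ satisfies, for $s>0$,

$$\nabla_XN=-\tanh s\,\langle X,N\rangle\nabla s,\qquad\langle N,\nabla s\rangle=0.$$

Fix $1<c<c_1$ and put $\rho_0(s)=\max\{c-s,1/2\}$. By the definition of $c_1$,

$$\theta:=\sup_{s\ge0}\rho_0(s)\tanh s<1.$$

With $\eta=\sqrt{1-\theta^2}$ and $t_+=\max\{t,0\}$, define

$$A=\rho N,\qquad\rho=\min\{\rho_0(s),\eta t_+\}.$$

Almost everywhere on $\{\rho=\rho_0(s)\}$ we have

$$\|\nabla_XA\|^2\le\langle X,\nabla s\rangle^2+\theta^2\langle X,N\rangle^2\le\|X\|^2.$$

Almost everywhere on $\{\rho=\eta t_+\}$ we have

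$$\|\nabla_XA\|^2\le(\eta^2+\theta^2)\langle X,N\rangle^2\le\|X\|^2.$$

So $A$ is $1$-Lipschitz by Lemma 5. Its zero set is $\{t\le0\}$.

To check pseudomonotonicity, note that $\langle N(x),\exp_x^{-1}y\rangle$ has the sign of $t(y)-t(x)$, since the level sets of $t$ are hyperplanes. If $\langle A(y),\exp_y^{-1}x\rangle>0$, then $t(x)>t(y)>0$, and therefore $\langle A(x),\exp_x^{-1}y\rangle<0$. This is the contrapositive of Definition 1(ii).

Finally, $\|A(\gamma(t))\|=c$ for all $t\ge c/\eta$. Since $c<c_1$ is arbitrary, the constant in Theorem 1(iii) is optimal among pseudomonotone fields with a zero. The best constant in Theorem 1(ii) is therefore at least $c_1$.

**Example 2.** Let $M$ be the manifold of real positive definite $n\times n$ matrices, $n\ge2$, with metric $\langle U,V\rangle_Z=\operatorname{tr}(Z^{-1}UZ^{-1}V)$. At the identity, $-R(U,V)V=\frac14[[U,V],V]$. The eigenvalues of this operator are $(v_i-v_j)^2/4$, where the $v_i$ are the eigenvalues of $V$. By Theorem 2, a symmetric matrix $V$ is the value at $Z$ of a monotone $L$-Lipschitz field if and only if

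$$\lambda_{\max}(Z^{-1}V)-\lambda_{\min}(Z^{-1}V)\le2L.$$

The submanifold $M_1=\{\det Z=1\}$ is symmetric and has no Euclidean factor. Subject to $\sum v_i=0$ and $|v_i-v_j|\le2$, the maximum of $\sum v_i^2$ occurs at a vertex of the constraint polytope. There the $v_i$ take two values, with multiplicities $j$ and $n-j$, and $\sum v_i^2=4j(n-j)/n$. Hence

$$\delta(M_1)=\begin{cases}\sqrt n,&n\text{ even},\\ \sqrt{n-1/n},&n\text{ odd}.\end{cases}$$

In particular, every convex function on $M_1$ with $L$-Lipschitz gradient is itself $L\sqrt n$-Lipschitz, although each geodesic of $M_1$ lies in a flat of dimension $n-1$.

## 6. Conclusions

In dimension at least two, a negative upper curvature bound turns the Lipschitz condition into a bound on the vector field itself. We obtained the optimal constants for arbitrary fields, for monotone fields, and for pseudomonotone fields along geodesic rays. On symmetric Hadamard manifolds, the values of monotone $L$-Lipschitz fields are exactly the vectors whose Jacobi operator has norm at most $L^2$. The optimal pointwise constant for pseudomonotone fields under (H1) remains undetermined. It lies between $c_1=2.295\ldots$ and $2.84$, so it differs from both the monotone constant $1$ and the unrestricted constant $c_2$.
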